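\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Lower bounds for stereological inference\\ for Poisson-Laguerre tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the weight distribution function $H$ of a Poisson-Laguerre tessellation in $\RR^D$ can be estimated, up to a shift, from a single section. The weights are assumed to lie in $[0,1]$ and to have a density. Our main result concerns linear sections. If only the cell boundaries on a segment of length $L$ are observed, then the minimax $L^2$-error is at least of order $(\log L\log\log L)^{-\beta}$, on every $C^\beta$-neighborhood of every smooth $H$ whose density has support in $(0,1)$. Hence no finite degree of smoothness gives a polynomial rate. For a hyperplane section with $D\geq3$, observed in a cube of volume $m$, we show that the minimax rate on the same neighborhoods is $\sqrt{\log m/m}$. This rate is attained from the cells alone, and observing the generators does not improve it.
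\end{abstract}

\section{Introduction}
The grains of a metal and the bubbles of a foam are often modeled as the cells of a Laguerre tessellation. Such structures are hard to inspect in three dimensions. Instead one examines a polished plane, or merely records where a test line crosses the cell boundaries. Both kinds of data are classical in stereology, see \cite{Chiu}. We show that for nonparametric inference in the Poisson model, the second kind is far less informative than the first.

A Poisson-Laguerre tessellation of $\RR^D$ is generated by a Poisson process of weighted points with intensity measure $\dd x\,\dd H(h)$. The model was studied in \cite{LZ} and \cite{GW}, and by \cite{GW} its sections are tessellations of the same type. Nonparametric inference was introduced by van der Jagt, Jongbloed and Vittorietti \cite{JJV1}. Among other things, they construct a locally consistent estimator of $H$ from the cells and the weighted generators of a hyperplane section. In \cite{JJV2} they recover the generators approximately from the cells, in dimension at least two, and leave the consistency of the resulting estimators open. Bhattacharjee, Gusakova and Hirsch \cite{BGH} prove functional central limit theorems for empirical processes of the kind used in \cite{JJV1}. We are not aware of any lower bound for the stereological problem. Two questions therefore arise. How far can the consistency result of \cite{JJV1} be strengthened, and can the hyperplane be replaced by a line?

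Our main result, Theorem \ref{thm_line}, addresses the second question. Fix a weight distribution with a smooth density supported in $(0,1)$. In any $C^\beta$-neighborhood of it we construct two weight distributions whose distance, minimized over shifts, is at least of order $(\log L\log\log L)^{-\beta}$. Yet the laws of the cell boundaries on a segment of length $L$ differ by at most $1/L$ in total variation. This applies to the entire ordered sequence of chord lengths, measured without error. Theorems \ref{thm_upper} and \ref{thm_lower} address the first question. For $D\geq3$ and a cubic window of volume $m$ in a hyperplane, the optimal $L^2$-rate on these neighborhoods is $\sqrt{\log m/m}$, with or without the generators. As a consequence, there are two tessellations of $\RR^3$ which a planar section of area $(\log L)^3$ tells apart, whereas a line of length $L$ does not. We prove no upper bound for linear sections, so the true rate there may be slower still. We also do not determine the rate of the isotonic estimator of \cite{JJV1}. Our upper bound uses a different estimator.

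The proof of Theorem \ref{thm_line} has two parts. Cells depend only on differences of weights, and this hides the phase of a fast oscillation in the weight density from any short segment. We then show that, conditionally on the boundaries, the unobserved generators forget their past exponentially fast. This prevents a long segment from accumulating information about the phase. Several tools are borrowed. Oscillating alternatives are standard in deconvolution \cite{Fan}, and our base density is a repeated convolution as in section 1.3 of \cite{Hormander}. The Markov property of the generators along a line is an analogue of Groeneboom's description of Poisson convex hulls \cite{Groeneboom}. The use of two copies of a hidden chain together with a local Doeblin condition comes from filtering theory \cite{KV}, \cite{DFMP}. The rate $\sqrt{\log m/m}$ is known from Wicksell's problem \cite{GJ}, where an Abel equation is inverted from independent observations.

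Section \ref{sec_prelim} fixes notation, and section \ref{sec_model} describes the model. Linear sections are treated in section \ref{sec_line} and hyperplane sections in section \ref{sec_plane}. Three auxiliary proofs are collected in Appendix \ref{app}.

\section{Preliminaries}\label{sec_prelim}
We write $\nu_d$ for volume in $\RR^d$, $B(x,r)$ for an open ball and $\kappa_d$ for the volume of the unit ball. Positive constants $c$ and $C$ may change from line to line. They may depend on the dimension and on the class of weight distributions, but not on the size of the window or on the parameters $K,\lambda,\varepsilon,J$ introduced below.

For a Poisson process $\eta$ with intensity measure $\Lambda$ we use the multivariate Mecke equation (Theorem 4.4 in \cite{LP}). For measurable $F\geq0$, summing over tuples of distinct points,
\[\EE\sum_{z_1,\dots,z_n\in\eta}F(z_1,\dots,z_n,\eta)=\int\EE F(z_1,\dots,z_n,\eta\cup\{z_1,\dots,z_n\})\,\dd\Lambda^n.\]
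The total variation distance is $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. If $P$ and $Q$ are two laws of a vector $(Y_1,\dots,Y_n)$, then exchanging the conditional laws one at a time gives
\begin{equation}\label{hybrid}
\TV(P,Q)\leq\sum_{j=1}^n\EE_P\TV\big(P(Y_j\in\cdot\mid Y_1,\dots,Y_{j-1}),\,Q(Y_j\in\cdot\mid Y_1,\dots,Y_{j-1})\big).
\end{equation}

Let $\hat u(t)=\int e^{itz}u(z)\dd z$, and let $\|u\|_{(s)}^2=\int(1+t^2)^s|\hat u(t)|^2\dd t$ define the Sobolev norm of order $s$. Two standard estimates are needed:
\begin{equation}\label{sobolev}
\|vu\|_{(s)}\leq C\big(\sup|v|+\mathrm{Lip}(v)\big)\|u\|_{(s)}\quad(|s|\leq1),\qquad
\big\|(\chi z_+^{-1/2})*u\big\|_{(s+1/2)}\leq C_\chi\|u\|_{(s)}.
\end{equation}
Here $\chi$ is smooth with compact support. The first estimate follows from the cases $s=0,1$ by interpolation and duality. The second holds because the Fourier transform of $\chi z_+^{-1/2}$ is $O((1+|t|)^{-1/2})$.

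\section{Sectional Poisson-Laguerre tessellations}\label{sec_model}
Let $D\geq2$. By a weight distribution we mean the distribution function $H:\RR\to[0,\infty)$ of a non-zero, finite, absolutely continuous measure on $[0,1]$. Let $\Psi$ be a Poisson process on $\RR^D\times(0,\infty)$ with intensity measure $\dd x\,\dd H(h)$. The cell of a generator $(x,h)\in\Psi$ consists of the points $y$ at which its power $\|y-x\|^2+h$ is minimal among all generators.

We intersect the tessellation with $\RR^d\times\{0\}$, where $1\leq d<D$. The map $((x,x'),h)\mapsto(x,h+\|x'\|^2)$ preserves powers on this subspace. As in \cite{GW} and section 6 of \cite{JJV1}, the section is therefore the Laguerre tessellation of a Poisson process $\eta$ on $\RR^d\times(0,\infty)$. Its intensity measure is $\dd\Lambda=f(h)\dd x\dd h$, where
\begin{equation}\label{section_density}
f(z)=\frac{(D-d)\kappa_{D-d}}{2}\int_0^z(z-h)^{\frac{D-d}{2}-1}\dd H(h),
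\end{equation}
and $f(z)=0$ for $z\leq0$. Define the minimal power $\phi(y)=\min_{(x,h)\in\eta}(\|y-x\|^2+h)$. A void probability of $\Psi$ gives
\[S(z):=\PP(\phi(y)>z)=e^{-\Phi(z)},\qquad\Phi(z):=\kappa_D\int_0^z(z-h)^{\frac D2}\dd H(h).\]
Hence $S(z)\leq Ce^{-cz}$ for $z\geq0$. Since $\sqrt\phi$ is $1$-Lipschitz, every unit cube $Q$ satisfies
\begin{equation}\label{tail}
\PP\Big(\sup_Q\phi\geq r^2\Big)\leq Ce^{-cr^2},
\end{equation}
with constants depending only on $D$ and a lower bound for $H(1)$.

Adding a constant to all weights changes no cell. We thus measure errors by
\[\rho(H_1,H_2):=\inf_{s\in\RR}\|H_1(\cdot+s)-H_2\|_\circ,\qquad\|u\|_\circ^2:=\sup_{z\in\RR}\int_z^{z+1}u(h)^2\dd h.\]
The norm $\|\cdot\|_\circ$ is translation invariant, so $\rho$ is a pseudometric. It is dominated by the supremum norm, so our lower bounds also hold for the uniform distance up to a shift.

\begin{definition}
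A weight distribution is called smooth if its density is infinitely differentiable and has compact support in $(0,1)$. Let $H_*$ be smooth, let $\beta\geq1$ be an integer and let $\delta>0$. We denote by $\cH(H_*,\beta,\delta)$ the set of smooth weight distributions $H$ with
\[H(1)=H_*(1)\quad\text{and}\quad\max_{0\leq j\leq\beta}\sup\big|H^{(j)}-H_*^{(j)}\big|\leq\delta.\]
\end{definition}

\section{Inference via a linear section}\label{sec_line}
In this section $d=1$. The cells are intervals, and we call their endpoints boundary points. Let $P_H^L$ be the law of the set of boundary points in $[0,L]$.

\begin{theorem}[Lower bound for a linear section]\label{thm_line}
Let $D\geq2$ and $\cH=\cH(H_*,\beta,\delta)$, and put $r_L=(\log L\log\log L)^{-\beta}$. There is a $c>0$ such that for all sufficiently large $L$ there exist $H_+,H_-\in\cH$ with
\[\rho(H_+,H_-)\geq2cr_L\qquad\text{and}\qquad\TV\big(P_{H_+}^L,P_{H_-}^L\big)\leq\frac1L.\]
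Consequently, every estimator $\hat H$ based on the boundary points in $[0,L]$ satisfies
\[\sup_{H\in\cH}\PP_H\big(\rho(\hat H,H)\geq cr_L\big)\geq\frac12-\frac1{2L}.\]
\end{theorem}

The proof occupies the rest of this section.

\subsection{Definition of two weight distributions}
Write $H_*'=\mu p_*$, where $p_*$ is a probability density with support in $[2w,1-2w]$ for some $w>0$. Let $q(z)=\cos^2(\pi z/2)$ for $|z|\leq1$ and $q(z)=0$ otherwise. This is a $C^1$ probability density with $\int(q')^2/q=\pi^2$. For an integer $K\geq3$ define
\[s_K=\sum_{j=1}^{K+1}\frac1j,\qquad w_j=\frac{w}{js_K},\qquad q_j(z)=\frac1{w_j}q\Big(\frac z{w_j}\Big),\qquad p=p_**q_1*\dots*q_{K+1}.\]
Then $p$ is a smooth probability density with support in $[w,1-w]$. Each of its derivatives is bounded uniformly in $K$. Since $\sum_jw_j^2\to0$, each derivative of $p$ converges uniformly to that of $p_*$ as $K\to\infty$.

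We also need to control derivatives of high order. For $j\leq K+1$, obtain $p^{(j)}$ by differentiating each of $q_1,\dots,q_j$ once. The Cauchy-Schwarz inequality gives
\[(p^{(j)})^2\leq p\cdot\Big(p_**\frac{(q_1')^2}{q_1}*\dots*\frac{(q_j')^2}{q_j}*q_{j+1}*\dots*q_{K+1}\Big).\]
So $p^{(j)}$ vanishes wherever $p$ does. With $A:=\pi s_K/w\leq C\log K$ we obtain
\begin{equation}\label{derivatives}
\int|p^{(j)}|\leq\Big(\int\frac{(p^{(j)})^2}{p}\Big)^{1/2}\leq\prod_{i=1}^j\frac{\pi}{w_i}=j!A^j,\qquad1\leq j\leq K+1.
\end{equation}

\begin{definition}\label{def_pair}
Let $\lambda\geq1$ and $0<\varepsilon\leq1$. Choose $\theta_0$ such that $\int p(z)\sin(\lambda z+\theta_0)\dd z=0$, and define the weight distributions $H_+$ and $H_-$ by
\[H_\pm'(z)=\mu p(z)\big(1\pm\varepsilon\sin(\lambda z+\theta_0)\big).\]
\end{definition}

Such a $\theta_0$ exists because the integral changes sign when $\pi$ is added to the phase. Both distributions have total mass $\mu$. A shift by half a period would align their oscillations, but it would also move the envelope $p$. This gives the next lemma, which is proven in Appendix \ref{app}.

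\begin{lemma}\label{lem_sep}
There are $\varepsilon_1,\lambda_1,c>0$, depending only on $H_*$, such that $\rho(H_+,H_-)\geq c\varepsilon/\lambda$ whenever $\varepsilon\leq\varepsilon_1$ and $\lambda\geq\lambda_1$.
\end{lemma}

\subsection{Short segments}
We first show that the differences of a moderate number of weights say almost nothing about the phase.

\begin{lemma}\label{lem_diff}
Let $n\geq K$ and $\lambda\geq30A\sqrt{nK}$. Draw $h_1,\dots,h_n$ independently, either all from $H_+/\mu$ or all from $H_-/\mu$. The two laws of $(h_1-h_n,\dots,h_{n-1}-h_n)$ are at total variation distance at most $3e^{-K}$.
\end{lemma}

\begin{proof}
For $\mathbf h\in\RR^n$ put $P(\mathbf h)=\prod_ip(h_i)$ and $R_\theta(\mathbf h)=\prod_i(1+\varepsilon\sin(\lambda h_i+\theta))\geq0$. Let $\mathbf1=(1,\dots,1)$, and for $\mathbf v\in\RR^{n-1}\times\{0\}$ define
\[u_\theta(\mathbf v)=\int_\RR P(\mathbf v+s\mathbf1)R_\theta(\mathbf v+s\mathbf1)\dd s.\]
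The two densities to be compared are $u_{\theta_0}$ and $u_{\theta_0+\pi}$. The function $\theta\mapsto u_\theta(\mathbf v)$ is a trigonometric polynomial. Its $l$-th Fourier coefficient is bounded by $|l|^{-K}$ times the average of $|\partial_\theta^Ku_\theta(\mathbf v)|$. Only odd $l$ contribute to the difference, and $2\sum_{l\text{ odd}}l^{-2}=\pi^2/2<5$. Hence
\[|u_{\theta_0}(\mathbf v)-u_{\theta_0+\pi}(\mathbf v)|\leq\frac5{2\pi}\int_0^{2\pi}|\partial_\theta^Ku_\theta(\mathbf v)|\dd\theta.\]
On $R_\theta(\mathbf v+s\mathbf1)$ the operators $\partial_\theta$ and $\lambda^{-1}\partial_s$ agree. We integrate by parts $K$ times in $s$, and then integrate over $\mathbf v$. With $\partial=\sum_i\partial/\partial h_i$ this yields
\begin{equation}\label{parts}
\int|u_{\theta_0}-u_{\theta_0+\pi}|\leq5\lambda^{-K}\sup_\theta\int_{\RR^n}|\partial^KP|\,R_\theta.
\end{equation}

Let $e_\zeta=\sum_{j=1}^Kp^{(j)}\zeta^j/j!$. By the Leibniz rule, $\partial^KP(\mathbf h)/K!$ is the coefficient of $\zeta^K$ in $\prod_i(p+e_\zeta)(h_i)$. Apply Cauchy's formula on the circle of radius $r=\sqrt{K/n}/(4A)$. By Fubini's theorem,
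\begin{equation}\label{cauchy}
\int_{\RR^n}|\partial^KP|\,R_\theta\leq\frac{K!}{r^K}\sup_{|\zeta|=r}\Big(\int|p+e_\zeta|(z)\big(1+\varepsilon\sin(\lambda z+\theta)\big)\dd z\Big)^n.
\end{equation}
Because $Ar\leq1/4$, (\ref{derivatives}) gives
\[\int\frac{|e_\zeta|^2}{p}\leq\Big(\sum_{j\geq1}(Ar)^j\Big)^2\leq4A^2r^2,\qquad\int|e_\zeta'|\leq A\sum_{j\geq1}(j+1)(Ar)^j\leq4A^2r,\qquad\int|p''|\leq2A^2.\]
Moreover $\int e_\zeta=0$, and $|p+e_\zeta|\leq p+\mathrm{Re}\,e_\zeta+|e_\zeta|^2/(2p)$ where $p>0$. Integrate the sine by parts, twice against $p$ and once against $e_\zeta$. As $\lambda r\geq1$, the inner integral in (\ref{cauchy}) is at most
\[1+\frac{2A^2}{\lambda^2}+\frac{4A^2r}{\lambda}+4A^2r^2\leq1+10A^2r^2\leq e^{K/n}.\]
So (\ref{parts}) is at most $5(eK/(\lambda r))^K=5(4eA\sqrt{nK}/\lambda)^K\leq5e^{-K}$. The total variation distance is half of the left side of (\ref{parts}).
\end{proof}

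Let $X\subset\RR^D$ be the set of positions of the points of $\Psi$. Under both $H_+$ and $H_-$ it is a Poisson process with intensity $\mu$. Call $x\in X$ relevant for the segment $[0,m]$ if $\|y-x\|^2\leq\dist(y,X)^2+1$ for some $y$ in this segment. Since the weights lie in $[0,1]$, only relevant points can have a cell which meets the segment. The next lemma is proven in Appendix \ref{app}.

\begin{lemma}\label{lem_relevant}
There are $s,C>0$, depending only on $D$ and $\mu$, such that for $m\geq1$ the number $M$ of relevant points satisfies $\EE e^{sM}\leq e^{Cm}$.
\end{lemma}

\begin{corollary}\label{cor_short}
For every $B\geq1$ there is a constant $C_B$ such that $\lambda\geq C_BK\log K$ implies
\[\TV\big(P_{H_+}^{BK},P_{H_-}^{BK}\big)\leq4e^{-K}.\]
\end{corollary}

\begin{proof}
Take $m=BK$. By Lemma \ref{lem_relevant} there is an integer $n$ with $K\leq n\leq C_B'K$ and $\PP(M>n)\leq e^{-K}$. Given $X$, the weights are independent with distribution $H_\pm/\mu$. The boundary points are a function of $X$ and of the differences between the $M$ relevant weights. On $\{M\leq n\}$ we apply Lemma \ref{lem_diff} conditionally on $X$, adding unused weights if $M<n$. Its hypothesis holds for large $C_B$, since $A\leq C\log K$.
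\end{proof}

\subsection{The hidden Markov chain}
Divide the line into blocks $[(j-1)b,jb]$, with $b$ to be chosen. Let $Y_j$ be the ordered vector of boundary points in block $j$, measured from its left end. It takes values in the disjoint union of the simplices $\{0<y_1<\dots<y_n<b\}$, $n\geq0$. We equip this space with Lebesgue measure $\dd Y$, giving unit mass to the empty vector. Let $Z_j=(x-jb,h)$, where $(x,h)\in\eta$ generates the cell containing $jb$.

To find the joint law of these variables, consider weighted points $(x_0,h_0),\dots,(x_n,h_n)$ whose parabolas form, in this order, their lower envelope $\phi$ on an interval $I$. Necessarily $x_0<\dots<x_n$. Put
\[U(I)=\{(x,h):(y-x)^2+h<\phi(y)\text{ for some }y\in I\}.\]
If these points belong to $\eta$, they generate the successive cells on $I$ precisely when $\eta$ has no point in $U(I)$. By the Mecke equation, the sequence of generators on $I$ has density
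\begin{equation}\label{path_density}
e^{-\Lambda(U(I))}\prod_{i=0}^nf(h_i).
\end{equation}
For each $(x,h)$ the function $y\mapsto\phi(y)-(y-x)^2-h$ is concave, so the set where it is positive is an interval. For $y<y'<y''$ it follows that $U([y,y'])\cap U([y',y''])=U(\{y'\})$, and therefore
\[\Lambda\big(U([y,y''])\big)=\Lambda\big(U([y,y'])\big)+\Lambda\big(U([y',y''])\setminus U(\{y'\})\big).\]
Thus (\ref{path_density}) factorizes over the blocks. By stationarity, $(Z_0,Y_1,Z_1,\dots,Y_J,Z_J)$ has a law of the form
\begin{equation}\label{product}
\pi_0(\dd z_0)\prod_{j=1}^JT(z_{j-1},Y_j,\dd z_j)\,\dd Y_j.
\end{equation}
In particular, the variables before and after $Z_j$ are conditionally independent given $Z_j$.

We compute $T(z,Y,\dd z')$ for $Y=(y_1,\dots,y_n)$ with $n\geq2$. Write $z=(x_0,h_0)$, $z'=(x_n-b,h_n)$ and $\Delta_i=x_i-x_{i-1}$. Equality of the two powers at $y_i$ reads
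\begin{equation}\label{recursion}
(x_i^2+h_i)-(x_{i-1}^2+h_{i-1})=2y_i\Delta_i.
\end{equation}
The map $(\Delta_i,y_i)_{i\leq n}\mapsto(x_i,h_i)_{1\leq i\leq n}$ is triangular, with Jacobian $\prod_i2\Delta_i$. The final state $z'$ is determined by
\begin{equation}\label{constraints}
\sum_{i=1}^n\Delta_i=x_n-x_0,\qquad\sum_{i=1}^n2y_i\Delta_i=(x_n^2+h_n)-(x_0^2+h_0).
\end{equation}
Solve these two equations for $\Delta_1$ and $\Delta_n$. It follows that $T(z,Y,\cdot)$ has the Lebesgue density
\begin{equation}\label{kernel}
k(z,Y,z')=\frac1{2(y_n-y_1)}\int e^{-\Lambda(U([0,b])\setminus U(\{0\}))}\prod_{i=1}^n2(\Delta_i)_+f(h_i)\;\dd\Delta_2\cdots\dd\Delta_{n-1}.
\end{equation}

The next lemma contains the geometric step. The boundary points of a typical long block are compatible with every pair of typical states at its two ends.

\begin{lemma}\label{lem_doeblin}
There exist $b\geq1$, $\delta_0>0$, constants $0<k_-\leq k_+$, a compact set $\cC\subset\RR^2$ and a set $\cY$ of vectors with at least two entries, such that the following hold uniformly in $H\in\cH(H_*,1,\delta_0)$.
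\begin{enumerate}
\item We have $k_-\leq k\leq k_+$ on $\cC\times\cY\times\cC$.
\item Call $j$ good if $(Z_{j-1},Y_j,Z_j)\in\cC\times\cY\times\cC$. With probability at least $1-Ce^{-cJ}$, at least $0.7J$ of the indices $1,\dots,J$ are good.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_*$ be the left endpoint of the support of $p_*$. The function $f_*$ obtained from $H_*$ via (\ref{section_density}) is continuous, and it is positive exactly on $(h_*,\infty)$. On each bounded interval, $\sup|f-f_*|\leq C\delta_0$.

We choose the sets using the law under $H_*$. Take $R\geq1$ such that $\cC=[-R,R]\times[h_*+1/R,R]$ contains $Z_0$ with probability at least $0.99$. The law of $Z_0$ does not depend on $b$. Next take $b\geq30R$ such that, with probability at least $0.99$, $Y_1$ has an entry in each of the intervals $(0.3b,0.4b)$ and $(0.6b,0.7b)$. This is possible by stationarity, since the cells are bounded. Let $\cY$ be a compact set of such vectors with probability at least $0.98$. In particular, the number of entries is bounded on $\cY$.

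Let $(z,Y,z')\in\cC\times\cY\times\cC$. Where the integrand in (\ref{kernel}) is non-zero, all $\Delta_i$ and $h_i$ are bounded by a constant. Also $\phi(y)\leq(y-x_0)^2+h_0$, so the exponential factor lies between a positive constant and one. Let $k^0_f$ denote (\ref{kernel}) without this factor. It is continuous on $\cC\times\cY\times\cC$, and it converges uniformly there to $k^0_{f_*}$ as $\delta_0\to0$. By compactness, the first claim follows once we show $k^0_{f_*}(z,Y,z')>0$.

Choose entries $y'\in(0.3b,0.4b)$ and $y''\in(0.6b,0.7b)$ of $Y$. According to (\ref{constraints}), the mean of the $y_i$ with weights $\Delta_i$ must equal
\[\frac{x_0+x_n}2+\frac{h_n-h_0}{2(x_n-x_0)}.\]
This number is within $2R$ of $b/2$, and so it lies strictly between $y'$ and $y''$. Hence (\ref{constraints}) has a solution in which the increments at $y'$ and $y''$ are positive and all others vanish. Apart from $(x_0,h_0)$ and $(x_n,h_n)$, this solution involves a single weighted point $(x,h)$, with $x_0<x<x_n$. By (\ref{recursion}),
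\[h-h_0=(x-x_0)(2y'-x_0-x),\qquad h-h_n=(x_n-x)(x+x_n-2y'').\]
The first expression is positive if $x\leq b/2$, and the second is positive if $x\geq b/2$. So all $h_i$ exceed $h_*$. Now give the remaining increments small positive values, and solve (\ref{constraints}) again for the increments at $y'$ and $y''$. We obtain a solution with all $\Delta_i>0$ and all $h_i>h_*$. The continuous integrand of $k^0_{f_*}$ is positive at this point, which proves the first claim.

For the second claim, choose $R'$ such that under $H_*$ we have $\sup_{[0,b]}\phi\leq R'^2$ with probability at least $0.99$. Let $E_j$ be the event that $j$ is good and $\phi\leq R'^2$ on block $j$. Under $H_*$ it has probability at least $0.95$. It depends only on the restriction of $\eta$ to the box $[(j-1)b-R',jb+R']\times(0,R'^2]$. The laws of this restriction under $H$ and $H_*$ differ in total variation by at most the integral of $|f-f_*|$ over the box. Thus $\PP_H(E_j)\geq0.9$ if $\delta_0$ is small. Finally, split the indices into a fixed number of residue classes, within each of which the boxes are disjoint. Hoeffding's inequality, applied to each class, completes the proof.
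\end{proof}

From now on $b$ and $\delta_0$ are as in Lemma \ref{lem_doeblin}.

\begin{lemma}[Conditional forgetting]\label{lem_forget}
For all $H\in\cH(H_*,1,\delta_0)$ and $j>J\geq1$,
\[\EE_H\TV\big(\PP_H(Y_j\in\cdot\mid Y_1,\dots,Y_{j-1}),\,\PP_H(Y_j\in\cdot\mid Y_{j-J},\dots,Y_{j-1})\big)\leq Ce^{-cJ}.\]
\end{lemma}

\begin{proof}
Let $\mathbf Y=(Y_1,\dots,Y_J)$ and $\mathbf Z=(Z_0,\dots,Z_J)$. Let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$ given $\mathbf Y$. We claim that the laws of $(Z_0,\mathbf Y,Z_J)$ and $(Z_0,\mathbf Y,Z_J')$ are at distance at most $Ce^{-cJ}$.

The claim implies the lemma. Indeed, in both triples generate any finite number of earlier blocks from the first coordinate, and the block $Y_{J+1}$ from the last coordinate, using their conditional laws. The first triple gives the true joint law of the blocks. The second gives the law in which the earlier blocks and $Y_{J+1}$ have their true conditional laws given $\mathbf Y$, but are conditionally independent. By stationarity, the distance between these laws is the expectation in the lemma.

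To prove the claim, note that $(\mathbf Z,\mathbf Y)$ and $(\mathbf Z',\mathbf Y)$ have the same law. By Lemma \ref{lem_doeblin}, at least $0.4J$ indices are good for both, except with probability $Ce^{-cJ}$. At each index $i$ which is good for both, toss a conditionally independent coin with success probability
\[\frac{k_-^2}{k(Z_{i-1},Y_i,Z_i)\,k(Z_{i-1}',Y_i,Z_i')}\in\Big[\frac{k_-^2}{k_+^2},1\Big].\]
The probability that no success occurs is at most $Ce^{-cJ}$.

Fix $\mathbf Y$, and restrict the conditional law of $(\mathbf Z,\mathbf Z')$ to the event that the first success occurs at $i$. In (\ref{product}), the success probability cancels the two transition densities at step $i$. The restricted law is therefore the product of a measure in the variables $(z_l,z_l')_{l<i}$ and the measure
\[1_\cC(z_i)1_\cC(z_i')\,\dd z_i\,\dd z_i'\prod_{l=i+1}^JT(z_{l-1},Y_l,\dd z_l)\,T(z_{l-1}',Y_l,\dd z_l').\]
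This is invariant under exchanging $(z_l)_{l\geq i}$ and $(z_l')_{l\geq i}$. Summing over $i$, we see that the two triples have the same law on the event that some success occurs. The claim follows.
\end{proof}

\subsection{Long segments}
\begin{proof}[Proof of Theorem \ref{thm_line}]
We may assume $\delta\leq\delta_0$. In Definition \ref{def_pair} take
\[\lambda=C_{2b}K\log K,\qquad\varepsilon=\varepsilon_0\lambda^{1-\beta},\]
with $C_{2b}$ from Corollary \ref{cor_short}. The oscillating part of $H_\pm$ and its first $\beta$ derivatives are bounded by $C\varepsilon_0$. Recall also that $p\to p_*$ together with all derivatives. For a small fixed $\varepsilon_0$ and all large $K$ we thus have $H_\pm\in\cH$, and Lemma \ref{lem_sep} gives
\begin{equation}\label{separated}
\rho(H_+,H_-)\geq c(K\log K)^{-\beta}.
\end{equation}

Let $n=\lceil L/b\rceil$, suppose $n>K$, and let $P_\pm$ be the law of $(Y_1,\dots,Y_n)$ under $H_\pm$. Let $Q_\pm$ be the conditional law of $Y_{K+1}$ given $(Y_1,\dots,Y_K)$. As $(K+1)b\leq2bK$, Corollary \ref{cor_short} shows that the laws of the first $K+1$ blocks differ by at most $\tau:=4e^{-K}$. The same holds for the first $K$ blocks, so the triangle inequality gives
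\[\EE_{H_-}\TV\big(Q_-(\cdot\mid Y_1,\dots,Y_K),Q_+(\cdot\mid Y_1,\dots,Y_K)\big)\leq2\tau.\]
Define a law $Q$ by drawing the first $K$ blocks from $P_+$, and each later block from $Q_+$ given its $K$ predecessors. Apply (\ref{hybrid}), treating the first $K$ blocks as one coordinate, and Lemma \ref{lem_forget} with $J=K$. We find
\[\TV(P_+,Q)\leq Cne^{-cK},\qquad\TV(P_-,Q)\leq\tau+n(Ce^{-cK}+2\tau).\]
Hence $\TV(P_{H_+}^L,P_{H_-}^L)\leq CLe^{-cK}$. Take $K=\lceil C'\log L\rceil$ with $C'$ large. For large $L$ we then have $n>K$, the distance is at most $1/L$, and (\ref{separated}) is the required separation.

Finally, the events $\{\rho(\hat H,H_+)<cr_L\}$ and $\{\rho(\hat H,H_-)<cr_L\}$ are disjoint. Their probabilities, under $H_+$ and $H_-$ respectively, add up to at most $1+1/L$. This gives the last statement.
\end{proof}

\section{Inference via a hyperplane section}\label{sec_plane}
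Now let $d=D-1\geq2$. We observe the section in the cube $W=[-\ell/2,\ell/2]^d$ of volume $m=\ell^d$. For $a>1$, let $\cG(a)$ be the class of weight distributions with $\int(H')^2\leq a^2$ and $H(1)\geq1/a$. Each neighborhood $\cH(H_*,\beta,\delta)$ is contained in such a class.

\subsection{Definition of an estimator}
The function $u(y)=\|y\|^2-\phi(y)$ is continuous, and it is affine with gradient $2x$ on the cell of $(x,h)$. On a line, functions of this kind have a free parameter at every boundary point, and this freedom was used in Lemma \ref{lem_doeblin}. For $d\geq2$ only $d+2$ parameters remain. This rigidity is known, see \cite{Aurenhammer} and Theorem 2 in \cite{JJV2}. We include a proof of the local version that we need. Let $Q=\frac12W$ and $E=\{\sup_W\phi\leq(\ell/16)^2\}$. By (\ref{tail}), $\PP(E^c)\leq C/m$.

\begin{lemma}\label{lem_rigid}
Almost surely on $E$, every continuous function $v$ on $W$ which is affine on each cell coincides on $Q$ with a multiple of $u$ plus an affine function.
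\end{lemma}

\begin{proof}
On $E$ the intersection of a cell with $W$ has diameter at most $\ell/8$. Cells which meet $Q$ therefore lie in the interior of $W$. Almost surely the generators are in general position, and the tessellation is face-to-face and normal \cite{GW}. So each vertex lies in $d+1$ cells and $d+1$ edges, and each edge lies in $d$ cells.

Near a vertex, $v$ is determined by its value there and its slopes along the $d+1$ edges. The affine functions and $u$ already span a space of dimension $d+2$. Thus, on the cells at this vertex, $v$ is a multiple of $u$ plus an affine function. Two vertices joined by an edge have $d\geq2$ cells in common, on which $u$ has different gradients. The two representations must then be the same. The edge graph of the cells meeting $Q$ is connected, and the lemma follows.
\end{proof}

Let $Q_0$ and $Q_1$ be cubes of side $\ell/8$ in opposite corners of $Q$. Let $\Pi$ be the orthogonal projection in $L^2(Q_1)$ onto the span of $1,y_1,\dots,y_d,\|y\|^2$. Its values are regarded as polynomials on $\RR^d$. From the observed cells, choose a function $v$ as in Lemma \ref{lem_rigid} such that $\|y\|^2$ has coefficient one in $\Pi v$. Put $\tilde\phi=\Pi v-v$. A related least squares normalization is used in \cite{JJV2}. Let $\alpha$ be the coefficient of $\|y\|^2$ in $\Pi\phi$. On $E\cap\{\alpha\neq1\}$ such a $v$ exists, and by Lemma \ref{lem_rigid} every choice gives
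\begin{equation}\label{reconstruction}
\tilde\phi=\frac{\phi-\Pi\phi}{1-\alpha}\quad\text{on }Q.
\end{equation}

The local minima of $\phi$ correspond to the generators lying in their own cells, on which the first estimator of \cite{JJV1} is based. By the Mecke equation their weights have intensity $g_H:=Sf$ per unit volume. We use the local minima of $\tilde\phi$ in their place. Set
\[V(t)=\frac1{\nu_d(Q_0)}\sum_{y\in Q_0:\ y\text{ is a local minimum of }\tilde\phi}e^{it\tilde\phi(y)}\qquad\text{for }|t|\leq\sqrt m,\]
and $V(t)=0$ otherwise. Fix $B$ such that $\bar\phi:=\EE_H\phi(0)\leq B$ for all $H\in\cG(a)$.

\begin{definition}[Estimator of $H$]
Let $(\hat H_m,\hat s_m)$ minimize
\[\int(1+t^2)^{-1/2}\big|V(t)-e^{-its}\hat g_H(t)\big|^2\dd t\]
over $(H,s)\in\cG(a)\times[0,B]$, up to an error $1/m$. If $v$ does not exist, let $\hat H_m$ be a fixed member of $\cG(a)$.
\end{definition}

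A measurable choice is obtained by searching a countable dense subset of the functions $e^{-its}\hat g_H(t)$.

\subsection{Rate of convergence}
The following lemma is a quantitative form of the Gr\"onwall argument used for identifiability in \cite{JJV1}. It is proven in Appendix \ref{app}.

\begin{lemma}\label{lem_stable}
For $H,H_1,H_2\in\cG(a)$ and $|s|\leq B$,
\[\|g_H\|_{(1/2)}+\|zg_H(z)\|_{(1/2)}\leq C,\qquad\rho(H_1,H_2)\leq C\|g_{H_1}(\cdot+s)-g_{H_2}\|_{(-1/2)}.\]
\end{lemma}

\begin{theorem}[Upper bound from the cells alone]\label{thm_upper}
Let $D\geq3$ and $a>1$. For all sufficiently large $m$,
\[\sup_{H\in\cG(a)}\EE_H\rho(\hat H_m,H)^2\leq C\,\frac{\log m}m.\]
\end{theorem}

\begin{proof}
The loss is bounded on $\cG(a)$, so events of probability $O(1/m)$ can be discarded. Let $\gamma(t)=e^{-it\bar\phi}\hat g_H(t)$. By the definition of $\hat H_m$ and Lemma \ref{lem_stable},
\begin{equation}\label{reduction}
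\rho(\hat H_m,H)^2\leq C\int(1+t^2)^{-1/2}|V(t)-\gamma(t)|^2\dd t+\frac Cm.
\end{equation}
The $\ell/16$-neighborhoods of $Q_0$ and $Q_1$ are disjoint. So there are two independent copies of $\eta$ which agree with $\eta$ over the first and the second neighborhood respectively. On $E$ their minimal powers equal $\phi$ on $Q_0$ and on $Q_1$ respectively. We may therefore define $\tilde\phi$ by (\ref{reconstruction}), and take the polynomial $q:=\Pi\phi-\bar\phi$ independent of the process which generates $\phi$ on $Q_0$.

Let $\xi^2$ be the average of $q^2$ over $Q_1$. The events $\{\phi(0)>h\}$ and $\{\phi(y)>h'\}$ are independent if $\|y\|>2\sqrt{h\vee h'}$. Otherwise the covariance of their indicators is at most $S(h\vee h')$ in absolute value. Integration gives $\int|\mathrm{Cov}(\phi(0),\phi(y))|\dd y\leq C$. Expanding $q$ in an orthonormal basis of the range of $\Pi$, we get $\EE\xi^2\leq C/m$. Scaling and the equivalence of norms in finite dimensions show that
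\[|q|\leq C\xi,\qquad\|\nabla q\|\leq C\xi/\ell\quad\text{on }Q,\qquad|\alpha|\leq C\xi/\ell^2.\]
Discard the event $\{\xi>1\}$ and condition on $q$. For large $m$ we have $|\alpha|\leq1/2$, and $e(y):=\|\nabla q(y)\|^2/4\leq\xi$ on $Q$.

For a generator $(x,h)$, the function $y\mapsto\|y-x\|^2+h-q(y)$ is minimal at the solution of $x=y-\nabla q(y)/2$. This affine substitution has Jacobian $(1-\alpha)^d$, and $\|y-x\|^2=e(y)$. Almost surely, the local minima of $\tilde\phi$ are exactly those of these points $y$ which lie in the cell of their generator. With $t'=t/(1-\alpha)$, the Mecke equation gives, for $|t|\leq\sqrt m$,
\[\EE(V(t)\mid q)=\frac{(1-\alpha)^d}{\nu_d(Q_0)}\int_{Q_0}\int_0^\infty\exp\big(it'(h+e(y)-q(y)-\bar\phi)\big)S(h+e(y))f(h)\dd h\dd y.\]
Since $S'$ decays exponentially, replacing $S(h+e(y))$ by $S(h)$ costs at most $C\xi$. So does replacing $(1-\alpha)^d$ by one. Therefore
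\[|\EE(V(t)\mid q)-\gamma(t)|\leq C\xi\big(1+|t||\gamma(t')|\big)+\Big|\int_1^{1/(1-\alpha)}t\gamma'(st)\dd s\Big|.\]
Lemma \ref{lem_stable} gives $\int|t|(|\gamma|^2+|\gamma'|^2)\dd t\leq C$. Hence the squared conditional bias, integrated against $(1+t^2)^{-1/2}$ over $|t|\leq\sqrt m$, is at most $C\xi^2\log m$.

For the variance, consider two inserted generators with weights $h,h'$ and minimizers $y,y'\in Q_0$. The first generator lies within distance $\sqrt{h+1}$ of $y$, and its contribution depends only on generators within that distance of $y$. The same holds for the second. So the two contributions factorize if $\|y-y'\|>2\sqrt{1+h\vee h'}$. Otherwise, both the expectation of their product and the product of their expectations have modulus at most $S(h\vee h')$. The Mecke equation for one and two points yields
\[\mathrm{Var}(V(t)\mid q)\leq\frac Cm\Big(\int Sf+\iint(1+h\vee h')^{d/2}S(h\vee h')f(h)f(h')\dd h\dd h'\Big)\leq\frac Cm.\]
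This contributes $C\log m/m$ to the expectation of (\ref{reduction}). The range $|t|>\sqrt m$ contributes at most $C\|g_H\|_{(1/2)}^2/m$. Adding the three contributions proves the theorem.
\end{proof}

\begin{corollary}
Let $D=3$, and let $H_\pm$ be the pair of Theorem \ref{thm_line} with $\beta=1$. For every test between $H_+$ and $H_-$ based on the boundary points in $[0,L]$, the two error probabilities add up to at least $1-1/L$. There is a test based on the cells in a planar square of area $(\log L)^3$ whose error probabilities both tend to zero as $L\to\infty$.
\end{corollary}

\begin{proof}
The first statement is the total variation bound of Theorem \ref{thm_line}. For the second, take $m=(\log L)^3$ and select whichever of $H_\pm$ is closer to $\hat H_m$. By Theorem \ref{thm_upper} and Markov's inequality, each error probability is at most $C(\log\log L)^3/\log L$.
\end{proof}

\subsection{Optimality}
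The last theorem allows the estimator to use all the data considered in \cite{JJV1}.

\begin{theorem}[Lower bound for a hyperplane section]\label{thm_lower}
Let $D\geq3$ and $\cH=\cH(H_*,\beta,\delta)$. Suppose that we observe every non-empty sectional cell which meets $W$ or has its generator in $W$, together with its weighted generator. There is a $c>0$ such that, for all sufficiently large $m$ and every estimator $\hat H$,
\[\sup_{H\in\cH}\EE_H\rho(\hat H,H)^2\geq c\,\frac{\log m}m.\]
\end{theorem}

\begin{proof}
Choose $z_0<z_1<z_2$ with $H_*'>0$ on $[z_0,z_2]$. Let $\chi$ be smooth, supported in $(z_1,z_2)$ and equal to one on an interval $I$. For $1\leq j\leq J:=\lfloor m^{1/(2\beta+2)}\rfloor$ and $\omega\in\{0,1\}^J$ set
\[e_j(z)=\chi(z)\cos\Big(\frac{2\pi jz}{\nu_1(I)}\Big),\qquad a_j=\frac{c_0}{\sqrt{mj}},\qquad H_\omega=H_*+\sum_{j=1}^J\omega_ja_je_j.\]
Since $\sum_ja_jj^\beta\to0$, all $H_\omega$ belong to $\cH$ for large $m$.

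We first bound their distances. Let $\sigma=\|H_\omega-H_{\omega'}\|_{L^2}$, which is at most one for large $m$. As $H_\omega$ is Lipschitz, $\|H_\omega(\cdot+s)-H_{\omega'}\|_\circ\geq\sigma-C|s|$. Both functions are monotone and equal $H_*$ on $[z_0,z_1]$. Integrating over the middle third of this interval shows that the same norm is at least $c\min\{|s|,1\}$. Hence it is at least $c\sigma$ for every $s$. The $e_j$ are orthogonal on $I$, so
\begin{equation}\label{hamming}
\rho(H_\omega,H_{\omega'})^2\geq c\sum_{j:\,\omega_j\neq\omega_j'}a_j^2.
\end{equation}

Suppose $\omega$ and $\omega'$ differ only at $j$. Then $f_\omega(z)-f_{\omega'}(z)=\pm a_j\int_0^z(z-h)^{-1/2}e_j'(h)\dd h$, which vanishes for $z\leq z_1$. By (\ref{sobolev}) its norm in $L^2([0,2])$ is at most $Ca_j\|e_j\|_{(1/2)}\leq Ca_j\sqrt j$. For $z\geq2$, integration by parts bounds it by $Ca_jz^{-3/2}$. Also $f_{\omega'}(z)\geq H_*(z_1)z^{-1/2}$ for $z\geq z_1$. The Kullback-Leibler divergence between the two laws of $\eta$ on $3W\times(0,\infty)$ is thus at most
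\[3^dm\int_{z_1}^\infty\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\leq Cma_j^2j=Cc_0^2.\]

By (\ref{tail}) and a union bound over unit cubes, with probability $1-o(1)$ we have $\phi\leq(\ell/16)^2$ on $2W$ and $\phi(y)<\dist(y,W)^2$ outside $2W$. On this event all observed cells lie in $2W$, and the data are a function of $\eta$ on $3W\times(0,\infty)$. By Pinsker's inequality, for small $c_0$ and large $m$ the two laws of the data are at total variation distance at most $1/2$.

We conclude with Assouad's argument, see chapter 2 in \cite{Tsybakov}. Let $H_{\hat\omega}$ be a member of the family closest to $\hat H$, so that $\rho(H_{\hat\omega},H_\omega)\leq2\rho(\hat H,H_\omega)$. If $\omega$ is uniformly distributed, the previous bound gives $\PP(\hat\omega_j\neq\omega_j)\geq1/4$ for each $j$. By (\ref{hamming}) the average risk is at least $c\sum_ja_j^2\geq c\log m/m$.
\end{proof}

\appendix
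\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem_sep}]
Let $H_0$ have density $\mu p$, and put $G_s=H_+(\cdot+s)-H_-$. Since $p$ and $p'$ are bounded uniformly in $K$, integration by parts gives $\sup|H_\pm-H_0|\leq C\varepsilon/\lambda$. The function $|H_0(\cdot+s)-H_0|$ has integral $\mu|s|$, and it vanishes outside an interval of length $1+|s|$. Hence
\[\|G_s\|_\circ\geq\frac{\mu|s|}{2+|s|}-\frac{C\varepsilon}\lambda.\]
For a suitable $C_1$ and large $\lambda$, this is at least $\varepsilon/\lambda$ whenever $|s|\geq C_1\varepsilon/\lambda$.

Now let $|s|<C_1\varepsilon/\lambda$ and $\varepsilon\leq1/C_1$. Then $\lambda|s|\leq1$, and for large $\lambda$ the function $G_s$ vanishes outside $[0,1]$. Its derivative is
\[G_s'(z)=\mu\big(p(z+s)-p(z)\big)+\varepsilon\mu\big(p(z+s)\sin(\lambda z+\lambda s+\theta_0)+p(z)\sin(\lambda z+\theta_0)\big).\]
The first term is $O(\varepsilon/\lambda)$. Using the product formula for sines and integrating by parts,
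\[-\lambda\int_0^1G_s(z)\cos(\lambda z+\theta_0)\dd z=\int_0^1G_s'(z)\sin(\lambda z+\theta_0)\dd z=\varepsilon\mu\,\frac{1+\cos(\lambda s)}2+O\Big(\frac\varepsilon\lambda\Big).\]
For large $\lambda$ this is at least $\varepsilon\mu/2$. Therefore $\|G_s\|_\circ\geq\varepsilon\mu/(2\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_relevant}]
Regard $i=0,\dots,\lceil m\rceil$ as points on the line, and let $r_i=\lfloor\dist(i,X)\rfloor$. Successive $r_i$ differ by at most one. The set $U_r=\bigcup_iB(i,r_i)\subset\RR^D$ contains no point of $X$, and $V_r=\bigcup_iB(i,r_i+3)$ contains every relevant point.

Fix a deterministic vector $r$. By the Vitali covering lemma, $V_r$ is covered by the threefold dilates of a disjoint subfamily of the balls $B(i,r_i+3)$. Together with $(r_i+3)^D\leq2^D(r_i^D+3^D)$ this gives $\nu_D(V_r)\leq C_0(m+\nu_D(U_r))$. Choose $s>0$ with $C_0(e^s-1)=1/2$. Then
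\[\EE\big(e^{s\#(X\cap V_r)};X\cap U_r=\emptyset\big)=\exp\big(-\mu\nu_D(U_r)+\mu(e^s-1)\nu_D(V_r\setminus U_r)\big)\leq\exp\Big(\frac{\mu m}2-\frac{\mu\kappa_Dr_0^D}2\Big).\]
For each value of $r_0$ there are at most $3^{\lceil m\rceil}$ possible vectors $r$. Summing over these vectors and over $r_0\geq0$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_stable}]
Write $\mathcal Iu(z)=\int_0^z(z-h)^{-1/2}u(h)\dd h$. Then $f=\mathcal IH'$ and, by Fubini's theorem, $\mathcal If=\pi H$. On $(-\infty,3]$ the function $f$ equals $(\chi z_+^{-1/2})*H'$ for a cutoff $\chi$ which is one on $[0,3]$. By (\ref{sobolev}), this convolution has bounded norm $\|\cdot\|_{(1/2)}$. The function $S$ is Lipschitz. On $[2,\infty)$ both $f$ and $f'$ are bounded, while $S$ and $S'$ decay exponentially. All these bounds are uniform on $\cG(a)$. A partition of unity and (\ref{sobolev}) now give the first inequality.

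The maps $H\mapsto f,\Phi,g_H$ commute with shifts. After shifting one of the two distributions to the right, we may assume that $s=0$ and that both densities vanish outside $[0,B+1]$. We work on $[0,B+2]$, and abbreviate $g_i=g_{H_i}$. From $f_i=e^{\Phi_i}g_i$ we get
\[\pi(H_1-H_2)=\mathcal I\big(e^{\Phi_1}(g_1-g_2)\big)+\mathcal I\big((e^{\Phi_1-\Phi_2}-1)f_2\big).\]
Call the first term $R$. Since $\Phi_1$ is Lipschitz on bounded intervals, we may insert cutoffs and apply both parts of (\ref{sobolev}). This gives $\|R\|_{L^2([0,B+2])}\leq C\|g_1-g_2\|_{(-1/2)}$.

Put $N(z)=\int_0^z|H_1-H_2|$. Since $\Phi_i(z)=\frac12D\kappa_D\int_0^z(z-h)^{D/2-1}H_i(h)\dd h$, we have $|\Phi_1-\Phi_2|\leq CN$. As $N$ is non-decreasing, the second term is at most $CN\,\mathcal If_2=C\pi NH_2\leq CN$ in absolute value. Thus
\[N'=|H_1-H_2|\leq|R|+CN,\qquad N(0)=0.\]
Gr\"onwall's inequality gives $N\leq C\|R\|_{L^2([0,B+2])}$. Substituting this back bounds $H_1-H_2$ in $L^2([0,B+2])$ by $C\|g_1-g_2\|_{(-1/2)}$. Because $H_1-H_2$ is zero on $(-\infty,0]$ and constant on $[B+1,\infty)$, the same bound holds for $\|H_1-H_2\|_\circ$.
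\end{proof}

\end{document}
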